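# A SHORT PROOF OF THE EXACT PENALTY PROPERTY OF THE LINEARIZED BREGMAN MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman method minimizes $\|x\|_1+\frac1{2\alpha}\|x\|_2^2$ subject to a consistent linear system $Ax=b$. The main theorem in Yin's analysis of the method says that, once $\alpha$ passes a finite cutoff, the minimizer stops moving and solves the basis pursuit problem. This note proves that theorem in a few lines from the triangle inequality and the finiteness of the set of sign vectors. The argument needs no multipliers, subgradients, error bounds or structure theory of polyhedra, and no rank assumption on $A$. It bounds the cutoff by a constant depending only on $A$ times the norm of the least-norm basis pursuit solution. We also show that the values of $\alpha$ giving an exact solution are precisely those in Yin's last interval.

**Key words.** linearized Bregman, basis pursuit, exact regularization, $\ell_1$ minimization, sign vectors.

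**AMS subject classifications.** 65K10, 90C05, 90C25.

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ be any matrix, let $b$ lie in its range $\mathcal R(A)$, and write $\|\cdot\|$ for the Euclidean norm. The basis pursuit problem is

$$\min\{\|x\|_1: Ax=b\}. \tag{1.1}$$

Its solution set is nonempty, compact and convex, so it has a unique element $x^*$ of least Euclidean norm. With a suitable step size, the linearized Bregman iteration [13] converges [2] to the unique solution $x_\alpha$ of

$$\min\Big\{\|x\|_1+\frac1{2\alpha}\|x\|^2: Ax=b\Big\},\qquad \alpha>0. \tag{1.2}$$

Yin [12] proved that $x_\alpha$ solves (1.1) for all sufficiently large $\alpha$. His precise statement refers to the dual of (1.2),

$$\min_y\; -b^\top y+\frac\alpha2\|\operatorname{shrink}(A^\top y)\|^2, \tag{1.3}$$

where $\operatorname{shrink}(w)_i=\operatorname{sign}(w_i)\max\{|w_i|-1,0\}$ and $\operatorname{sign}(0)=0$. For a solution $y$ of (1.3), let $Q_\alpha$ record which entries of $A^\top y$ lie below, inside and above $[-1,1]$. Group the values of $\alpha$ according to $Q_\alpha$, and let $I_J$ be the group that is unbounded above. Theorem 2.8 of [12] asserts, for $A$ of full row rank, that $x_\alpha$ is constant on $I_J$ and solves (1.1) there.

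### 1.1. Contributions.

The contribution of this note is a simpler proof. Its idea is that a direction which lowers the $\ell_1$-norm at one point lowers it, at least as fast, at every point with the same signs. Finitely many directions therefore serve for all nonoptimal points. The quadratic term can block one of these directions only while $\alpha$ is bounded.

This gives $x_\alpha=x^*$ whenever $\alpha>C\|x^*\|$, where $C$ depends only on $A$ (Theorem 2.3). We then deduce that exactness holds if and only if $\alpha$ is at least a certain cutoff (Corollary 2.4), and recover Yin's formulation in terms of $I_J$ (Corollary 2.5). No result from [12] or the other references is used in these proofs. We claim novelty only for the arrangement of the argument, not for the property itself.

### 1.2. Earlier Proofs.

Exact regularization of linear programs goes back to Mangasarian and Meyer [9]. We know of the following routes to it.

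*Following the solution path.* Yin [12] partitions the $\alpha$-axis into intervals and studies the dual solution sets on the last one. A nested-sets argument and the convergence of the quadratic penalty method then produce a dual certificate for (1.1).

*Multipliers.* Friedlander and Tseng [4], extending [9], show that a convex regularization is exact if and only if a selection problem has a Lagrange multiplier. Here that problem is to minimize $\|x\|^2$ over the solutions of (1.1), and Yin's property follows, as noted in [8]. The deduction is brief, but the existence of the multiplier is equivalent to the property being proved. Slater's condition fails for the selection problem, and the multiplier is supplied by Farkas' lemma or linear programming duality.

*Error bounds.* Hoffman's bound [7] shows that linear programs have weak sharp minima [1], from which exactness follows. A recent proof that starts from weak sharpness is in [11, Appendix E].

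*Vertices.* González-Sanz and Nutz [6] write each point of a polytope as a convex combination of vertices and obtain a formula for the cutoff. To apply this to (1.2), one first recasts the problem over a polytope.

*Finitely many subdifferentials.* This route is the closest to ours. It underlies the finite termination of the proximal point method for polyhedral functions [10, 3]. The point $x_\alpha$ is one proximal step from the origin, and the sum rule for subdifferentials gives $-x_\alpha/\alpha\in\partial\|x_\alpha\|_1+\mathcal R(A^\top)$. Only finitely many sets can appear on the right. They are closed, so those that miss the origin stay a positive distance from it.

Our proof is a primal version of the last argument and borrows its use of finiteness. One triangle inequality replaces the sum rule, the description of the subdifferential, and the closedness argument. That inequality is of the kind familiar from null space conditions in compressed sensing. It is also well known that $\ell_1$-optimality depends only on signs; see [5] and [8, Section 3.1]. The comparison in Lemma 2.1 is standard in Tikhonov regularization.

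Section 2 contains the proofs and an example. Section 3 discusses the scope of the argument.

## 2. Main Results.

Subsections 2.1 and 2.2 contain the entire proof of the exact penalty property. Subsection 2.3 identifies the set of exact parameters. Throughout, *feasible* means $Ax=b$, and

$$\varphi_\alpha(x):=\alpha\|x\|_1+\tfrac12\|x\|^2,$$

so that $x_\alpha$ is the unique feasible minimizer of $\varphi_\alpha$.

### 2.1. Two Inequalities.

**LEMMA 2.1.** *For every $\alpha>0$, $\|x_\alpha\|\le\|x^*\|$. Hence $x_\alpha$ solves (1.1) if and only if $x_\alpha=x^*$.*

*Proof.* We have $\varphi_\alpha(x_\alpha)\le\varphi_\alpha(x^*)$ and $\|x_\alpha\|_1\ge\|x^*\|_1$, which give the inequality. The second claim holds because $x^*$ is the unique least-norm solution of (1.1). □

**LEMMA 2.2.** *Let $x,u,z\in\mathbb R^n$ with $\operatorname{sign}(x)=\operatorname{sign}(u)$. For all sufficiently small $t>0$,*

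$$\|x+t(z-u)\|_1\le\|x\|_1-t\big(\|u\|_1-\|z\|_1\big).$$

*Proof.* The left side is at most $\|x-tu\|_1+t\|z\|_1$. Once $t|u_i|\le|x_i|$ for all $i$, we have $\|x-tu\|_1=\|x\|_1-t\|u\|_1$. □

### 2.2. Exact Penalty.

**THEOREM 2.3.** *For every matrix $A$ there is a finite constant $C\ge0$ such that $x_\alpha=x^*$ for all $b\in\mathcal R(A)$ and all $\alpha>C\|x^*\|$.*

*Proof.* Call $u\in\mathbb R^n$ *improvable* if some $z$ satisfies $Az=Au$ and $\|z\|_1<\|u\|_1$. For each sign vector that occurs among the improvable vectors, fix one such pair $(u,z)$, scaled so that $\|u\|_1-\|z\|_1=1$. Let $C$ be the largest value of $\|z-u\|$ over these at most $3^n$ pairs, or $0$ if there are none.

Suppose $x_\alpha\ne x^*$. By Lemma 2.1, $x_\alpha$ is improvable. Take the pair fixed for $\operatorname{sign}(x_\alpha)$ and put $h=z-u$. Since $Ah=0$, the point $x_\alpha+th$ is feasible, and for small $t>0$ Lemma 2.2 gives

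$$0\le\varphi_\alpha(x_\alpha+th)-\varphi_\alpha(x_\alpha)\le-\alpha t+t\,x_\alpha^\top h+\tfrac12t^2\|h\|^2 .$$

Divide by $t$, let $t\to0$, and use Lemma 2.1 again:

$$\alpha\le x_\alpha^\top h\le C\|x^*\|.\qquad\square \tag{2.1}$$

### 2.3. The Cutoff and the Interval $I_J$.

The same two lemmas show that the exact parameters form a half-line, which can be recognized from signs.

**COROLLARY 2.4.** *For each $b\in\mathcal R(A)$ there is $\alpha_\infty\in[0,C\|x^*\|]$ such that, for $\alpha>0$, the following are equivalent:*

1. $\alpha\ge\alpha_\infty$;
2. $x_\alpha=x^*$;
3. $x_\alpha$ *solves* (1.1);
4. $\operatorname{sign}(x_\alpha)=\operatorname{sign}(x^*)$.

*Proof.* Statement 2 says that

$$\alpha\big(\|x\|_1-\|x^*\|_1\big)\ge\tfrac12\big(\|x^*\|^2-\|x\|^2\big)\quad\text{for all feasible }x.$$

The coefficients of $\alpha$ are nonnegative, so the set of $\alpha\ge0$ satisfying all these inequalities is closed and is stable under increasing $\alpha$. By Theorem 2.3, it equals $[\alpha_\infty,\infty)$ for some $\alpha_\infty\le C\|x^*\|$. Thus 1 and 2 are equivalent.

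Lemma 2.1 shows that 2 and 3 are equivalent, and 2 implies 4. If 4 held and 3 failed, Lemma 2.2 with $x=z=x^*$ and $u=x_\alpha$ would give a feasible point of smaller $\ell_1$-norm than $x^*$, which is impossible. □

The dual problem enters only now, because $I_J$ is defined through it. The formula for $x_\alpha$ below is Theorem 2.2 of [12], and we include a proof.

**COROLLARY 2.5.** *Let $b\in\mathcal R(A)$. For each $\alpha>0$, problem (1.3) has a solution, and every solution $y$ satisfies $x_\alpha=\alpha\operatorname{shrink}(A^\top y)$. Moreover, $I_J=\{\alpha>0:\alpha\ge\alpha_\infty\}$. In particular, $x_\alpha$ is constant on $I_J$ and solves (1.1) there.*

*Proof.* With $w=A^\top y$, the objective of (1.3) is $-w^\top x^*+\frac\alpha2\|\operatorname{shrink}(w)\|^2$. This is continuous and coercive in $w$, so it attains its minimum on $\mathcal R(A^\top)$.

At a solution $y$ the gradient vanishes, which says that $\hat x:=\alpha\operatorname{shrink}(w)$ is feasible. Coordinate by coordinate, $\hat x$ minimizes $\|x\|_1+\frac1{2\alpha}\|x\|^2-w^\top x$ over $\mathbb R^n$. Since $w^\top x=y^\top b$ is constant on the feasible set, $\hat x=x_\alpha$.

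It follows that $Q_\alpha$ records exactly $\operatorname{sign}(x_\alpha)$. By the equivalence of 1 and 4 in Corollary 2.4, the set $\{\alpha>0:\alpha\ge\alpha_\infty\}$ is a single group. All other groups lie below $\alpha_\infty$, so this one is $I_J$. □

### 2.4. An Example.

The following data were used in [12, Subsection 2.3] to show that $x_\alpha$ can stall at a nonoptimal point:

$$A=\begin{bmatrix}1&1&2\\1&0&-2\end{bmatrix},\qquad b=\begin{bmatrix}4\\3\end{bmatrix}.$$

The feasible points are $x(s)=(3,1,0)^\top+sh$ with $h=(2,-4,1)^\top$, and $x^*=x(1/4)$. Minimizing over $s$ gives $x_\alpha=x(s)$ with the following values.

| range of $\alpha$ | $s$ | $\operatorname{sign}(x_\alpha)$ |
|---|---|---|
| $(0,2/3)$ | $(3\alpha-2)/21$ | $(+,+,-)$ |
| $[2/3,2]$ | $0$ | $(+,+,0)$ |
| $(2,29/4)$ | $(\alpha-2)/21$ | $(+,+,+)$ |
| $[29/4,\infty)$ | $1/4$ | $(+,0,+)$ |

For the two middle sign vectors, take $u=x(s)$ and $z=x^*$ in the proof of Theorem 2.3. After scaling, $z-u=h$ in both cases. The first inequality in (2.1) reads $\alpha\le2+21s$. It forces $\alpha\le2$ during the stall and $\alpha<29/4$ on the next piece, and both bounds are sharp.

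## 3. Discussions and Conclusions.

The exact penalty property follows from two facts: $x_\alpha$ stays bounded, and finitely many descent directions serve all nonoptimal points. The constant $C$ is a maximum over as many as $3^n$ sign vectors, so it is not a practical rule for choosing $\alpha$. Such rules are given in [8] for sparse signals under further hypotheses on $A$.

Theorem 2.3 and Corollary 2.4 remain true when $\|x\|_1$ is replaced by $\|\Phi x\|_1$ for any matrix $\Phi$, which covers discrete anisotropic total variation. One uses the signs of $\Phi x$ and applies Lemma 2.2 to $\Phi x,\Phi u,\Phi z$. The constant $C$ then depends on $A$ and $\Phi$. The point $x^*$ still exists, because $\Phi$ maps the feasible set onto a closed affine set, and so the solution set is nonempty, closed and convex.

For the nuclear norm, the property fails without further hypotheses. On the affine line

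$$X(s)=\begin{bmatrix}1+s&-s\\ s&2\end{bmatrix}$$

the nuclear norm is $(5s^2+6s+9)^{1/2}$, which is smooth and has its only minimum at $s=-3/5$. The squared Frobenius norm $3s^2+2s+5$ has nonzero derivative there, so no finite $\alpha$ is exact.
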